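# Bilevel Optimization over Equilibria of General-Sum Markov Games: Uniqueness Is the Threshold of Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive design leads to bilevel problems whose lower level is an equilibrium of a regularized Markov game. Sample-complexity guarantees are known for one agent and for two-player zero-sum games. We determine how far they extend, for two-player games with an arbitrary zero-sum part and for $N$-player games with arbitrary bounded rewards. Let $\beta$ measure the general-sum part of the return relative to the temperature. Each family has a sharp computational transition, exactly at the value $\beta_c$ where equilibria stop being unique.

For $\beta<\beta_c$, uniqueness alone forces the equilibrium to be Lipschitz in the rewards and Nash value iteration to converge linearly. A stochastic first-order method then finds an $\epsilon$-stationary point of the bilevel problem with $\tilde{\mathcal O}(\epsilon^{-2})$ samples and no exponential dependence on $N$. For every $\beta>\beta_c$, even finding an approximately feasible point is PPAD-hard. The threshold lies in $[1,2]$ for the first family and is $\Theta(N^{-1/2})$ for the second.

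**Table 1.** Closest results. Stationarity means $\|\nabla F\|^2\le\epsilon$, where $F$ is the designer's loss at equilibrium. Our sample bound uses a generative model.

| Work | Lower level | Result |
|---|---|---|
| Saxena et al. (2026) | one agent | $\tilde{\mathcal O}(\epsilon^{-2})$ samples |
| J. Wang et al. (2023); Shen et al. (2025) | zero-sum | convergence with exact derivatives |
| Zheng et al. (2026) | zero-sum | $\tilde{\mathcal O}(\epsilon^{-3})$ samples under a Polyak–Łojasiewicz (PŁ) assumption |
| Daskalakis et al. (2023) | general-sum, unregularized | equilibria are PPAD-hard |
| **Theorem 2** | general-sum, every $\beta<\beta_c$ | $\tilde{\mathcal O}(\epsilon^{-2})$ samples |
| **Theorem 3** | general-sum, every $\beta>\beta_c$ | PPAD-hard at constant accuracy |

## 1 Introduction

In bilevel reinforcement learning (BRL), an upper-level (UL) designer tunes a reward and lower-level (LL) agents respond to it. Most of the theory concerns a single agent. Zheng, King and Lu (2026) gave a stochastic first-order method for two agents with exactly opposed rewards, and left broader multi-agent settings open.

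Those settings are the usual ones in incentive design. A designer who pays one player without charging the other has already left the zero-sum class. There is then no minimax theorem, and the Bellman operator need not contract. Equilibria need not be unique, so the designer's objective may be undefined. Even a unique equilibrium could be hard to find, or extremely sensitive to the reward.

These difficulties can be assumed away through monotonicity or contraction. Such conditions are only sufficient, and they do not show where the boundary lies. We therefore ask:

> *For which general-sum Markov games is the bilevel problem well posed, and for which can it be solved efficiently?*

For the two families studied here, the two boundaries coincide.

### 1.1 Related Works

**Bilevel reinforcement learning.** Saxena et al. (2026) and Gaur et al. (2026) obtain $\tilde{\mathcal O}(\epsilon^{-2})$ samples for one LL agent. Zero-sum lower levels are treated by J. Wang et al. (2023), Shen et al. (2025) and Zheng et al. (2026). For static games with several followers, Liu et al. (2022) and Niu et al. (2025) work under strong stability or monotonicity conditions.

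**Uniqueness of regularized equilibria.** Logit equilibria of static games are unique at high temperature (McKelvey and Palfrey, 1995). Melo (2022) and T. Wang (2026) give quantitative criteria, and Cui and Koeppl (2021) prove high-temperature contraction for mean-field games. In unregularized general-sum Markov games, Nash Q-learning needs restrictive hypotheses (Hu and Wellman, 2003), and value iteration can cycle (Zinkevich et al., 2005).

**Hardness of Markov games.** Stationary equilibria of unregularized games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023; Farina et al., 2026). This implies hardness at some sufficiently low temperature, but not up to the point where uniqueness begins.

**Computational phase transitions.** Our model is the theorem of Weitz (2006) and Sly (2010): approximate counting in the hard-core model becomes hard at its uniqueness threshold. We know of no earlier result of this kind for Markov games.

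### 1.2 Main Contributions of This Work

- **Uniqueness implies stability** (Theorem 1). The resulting bounds do not depend on the numbers of states and actions.
- **Stability yields an efficient bilevel algorithm** (Theorem 2). It needs no PŁ condition, monotonicity, or lower bound on action probabilities.
- **Non-uniqueness implies hardness** (Theorem 3). A single game with two equilibria makes every slightly larger class PPAD-hard.
- **The threshold is located up to a small constant** (Proposition 1), uniformly in the discount factor.

## 2 Bilevel Optimization over Equilibria of General-Sum Markov Games

We consider
$$\min_{x\in\mathbb R^{d_x},\ \pi} f(x,\pi)\quad\text{s.t.}\quad \pi\text{ is a Nash equilibrium of }\mathcal M(x),\tag{1}$$
where the game $\mathcal M(x)$ depends on $x$ through its reward $r_x$.

### 2.1 Regularized General-Sum Markov Games at LL

A game $\mathcal M$ has $N\ge2$ players, a finite state space $\mathcal S$, and finite action sets $\mathcal A_i(s)$. It has reward vectors $r(s,a)\in\mathbb R^N$, a transition kernel $\mathcal P$, a discount $\gamma\in[0,1)$, and full-support reference policies $\mu_i(\cdot|s)$. A player with only one action at $s$ does not move there.

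For a stationary product policy $\pi$, let $\mathrm{KL}_i=\mathrm{KL}(\pi_i(\cdot|s)\|\mu_i(\cdot|s))$. Player $i$ maximizes the $i$th coordinate of
$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\tau h^\pi(s_t)\big)\,\Big|\,s_0=s\Big],$$
where $\tau>0$ is the temperature. Each family is specified by a regularizer and a seminorm on reward vectors.

- **Family Z:** $N=2$, $\ h^\pi=(\mathrm{KL}_2-\mathrm{KL}_1,\ \mathrm{KL}_1-\mathrm{KL}_2)$, and $|v|_\circ=|v_1+v_2|$.
- **Family G$_N$:** $h^\pi=-(\mathrm{KL}_1,\dots,\mathrm{KL}_N)$, and $|v|_\circ=\max_i|v_i|$.

Every statement below applies to each family separately. A policy is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if no unilateral deviation raises the deviator's value at any state by more than $\epsilon$. An NE is a $0$-NE.

**Definition 1.** The *coupling* of $\mathcal M$ is
$$\beta(\mathcal M)=\frac{\max_{s,a}|r(s,a)|_\circ}{\tau(1-\gamma)}.$$
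Let $\mathcal G(\beta)$ contain all games of the family with coupling at most $\beta$, of any size and any discount. The *uniqueness threshold* is
$$\beta_c=\sup\{\beta:\text{ every game in }\mathcal G(\beta)\text{ has exactly one NE}\}.$$

In family Z, the zero-sum part of the reward is unrestricted. The references can be absorbed into it, so this family is the same under entropy regularization. Its class $\mathcal G(0)$ is the LL model of Zheng et al. (2026) with equal regularization coefficients. From now on we rescale the rewards so that $\tau=1$.

**Proposition 1.** *We have $\beta_-\le\beta_c\le\beta_+$. In family Z, $\beta_-=1$ and $\beta_+=2$. In family G$_N$,*
$$\beta_-=\frac1{1+\sqrt{N+1}},\qquad \beta_+=\frac1{\mathbb E|\xi_1+\dots+\xi_{N-1}|}\sim\sqrt{\frac{\pi}{2N}},$$
*where the $\xi_i$ are independent uniform signs.*

**Remark 1.** The bounds for G$_N$ differ asymptotically by a factor below $1.26$. For rewards in $[-R,R]$, they place the critical temperature at order $\sqrt N R/(1-\gamma)$. A one-step contraction estimate would lose another factor $1/(1-\gamma)$. We avoid this loss with a total-variance bound, as in Azar et al. (2013), and an energy estimate modeled on those for quadratic backward stochastic differential equations (Tevzadze, 2008).

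### 2.2 Residual-Based Reformulation

Let $y=(\theta,V)\in\mathbb R^n$ collect logits $\theta_i(s,a_i)$ and values $V_i(s)$, so $n=\sum_{s,i}(|\mathcal A_i(s)|+1)$. Put $\pi_i\propto\mu_ie^{\theta_i}$ and $Q=r+\gamma\mathcal PV$. Define the residual $\Phi=(\Phi^\theta,\Phi^V)$ by
$$\begin{aligned}\Phi^\theta_i(s,a_i)&=\theta_i(s,a_i)-\mathbb E_{a_{-i}\sim\pi_{-i}}Q_i(s,a),\\ \Phi^V_i(s)&=V_i(s)-\mathbb E_{a\sim\pi}Q_i(s,a)-h_i^\pi(s).\end{aligned}\tag{2}$$
Zeros of $\Phi$ correspond bijectively to NEs (Lemma A.1).

Write $J=D_y\Phi$ and $J_x=D_x\Phi$, and let $g=(g_x,g_y)$ be the gradient of $(x,y)\mapsto f(x,\pi)$. Suppose the NE $\pi^*(x)$ is unique and $J$ is invertible there. Then (1) is the minimization of $F(x)=f(x,\pi^*(x))$, and
$$\nabla F(x)=g_x-J_x^\top J^{-\top}g_y.\tag{3}$$

### 2.3 A First-Order Method

Each coordinate of (2) is a known function of $y$ minus the mean of $q=r_{x,i}(s,a)+\gamma V_i(s')$. The gradient of that mean is $\mathbb E[\nabla q+q\nabla\log p]$, where $p$ is the probability of the sampled actions. One transition per coordinate therefore gives unbiased estimates of $\Phi$, $J$ and $J_x$ from first derivatives alone. Below, a hat denotes a geometric median-of-means estimate from $B$ fresh samples.

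**Step 1: Residual descent.** The routine $\mathrm{Track}(y,r)$ repeats $K$ times, for reward $r$, the update
$$y\leftarrow y-\kappa^{-2}\hat J^\top\hat\Phi.$$

**Step 2: Continuation.** Residual descent is only locally convergent. We start at zero reward, where $y=0$ is exact, and increase the reward gradually, as in the logit homotopy of Turocy (2005).

**Step 3: Hypergradient step.** We approximate (3) by an iterative linear solve, as is standard in bilevel optimization (Ghadimi and Wang, 2018).

**Algorithm 1** (CORAL: continuation and residual-adjoint learning)

1. Set $y\leftarrow0$.
2. For $k=1,\dots,K_0$, set $y\leftarrow\mathrm{Track}(y,(k/K_0)r_{x_0})$.
3. For $t=0,\dots,T-1$:
   - Set $y\leftarrow\mathrm{Track}(y,r_{x_t})$, then form $\hat J,\hat J_x,\hat g$ at $(x_t,y)$.
   - From $v=0$, repeat $K$ times $v\leftarrow v-\kappa^{-2}\hat J(\hat J^\top v-\hat g_y)$.
   - Set $x_{t+1}=x_t-\eta_x(\hat g_x-\hat J_x^\top v)$.

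## 3 Theoretical Analysis

The following assumptions are used only for Algorithm 1.

**Assumption 1.** For some $\beta<\beta_c$, every $\mathcal M(x)$ lies in $\mathcal G(\beta)$. Each $r_{x,i}(s,a)$ is bounded by $R$ in absolute value, and is $C_r$-Lipschitz and $L_r$-smooth in $x$.

**Assumption 2.** The function $f$ is bounded below. Its gradient is bounded by $C_f$ and is $L_f$-Lipschitz.

**Assumption 3.** A query $(x,s,a)$ returns $r_x(s,a)$, its gradient in $x$, and a sample $s'\sim\mathcal P(\cdot|s,a)$. A query $(x,\pi)$ returns an unbiased estimate of $\nabla f$ with variance at most $\sigma_f^2$.

### 3.1 Properties of the Lower-Level Games

Both sides of the threshold come from treating a game as a component with one input and one output.

**Definition 2.** A *device* consists of a game $\mathcal M$, players $i,j$, a function $w(s,a)\in[-1,1]$, and a state $s_*$. Let $\mathcal M_u$ be the game with reward $r+uwe_i$. When its NE is unique, the *response* $\phi(u)$ is the NE value $V_j(s_*)$.

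The first lemma connects copies of a device into a recurrent network, at an arbitrarily small cost in coupling.

**Lemma 1 (Wiring).** *Fix a device with discount $\gamma$, and numbers $\ell\in(0,1-\gamma)$ and $\eta>0$. Suppose $\mathcal M_u$ has a unique NE for $|u|\le\ell\eta$. Put $\gamma'=\gamma+\ell$ and $\psi=\phi\circ\chi$, where*
$$\chi(t)=\begin{cases}\ell\eta\tanh t,&i\ne j,\\ \ell\eta\tanh(\gamma'\eta\tanh t),&i=j.\end{cases}$$
*Let $b\in\mathbb R^m$, and let $c\in\mathbb R^{m\times m}$ satisfy $\sum_l|c_{kl}|\le\gamma'/2$ for every $k$. Then there is a game $\mathcal W$ in the same family, with discount $\gamma'$, at most $m(|\mathcal S|+5)$ states, and*
$$\beta(\mathcal W)\le\frac{\max\{(1-\gamma)\beta(\mathcal M),\eta\}}{1-\gamma'}.$$
*There are also differences of state values $Y_k(\pi)$, $k\le m$, such that $t(\pi)=b+cY(\pi)$ has the following properties.*

*(i) Every solution of $t=b+c\,\psi(t)$, with $\psi$ applied coordinatewise, equals $t(\pi)$ for some NE $\pi$ of $\mathcal W$.*

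*(ii) For all $b_{\max},\delta>0$ there is $\epsilon>0$, independent of $m,b,c$, such that if $\|b\|_\infty\le b_{\max}$, every $\epsilon$-NE satisfies $|Y_k(\pi)-\psi(t_k(\pi))|\le\delta$ for all $k$.*

A *stage game* is a one-state game with discount $0$. For its reward tensor $Q$, write $|Q|_\circ=\max_a|Q(a)|_\circ$. The Nash value iteration operator $\mathcal T$ sends $V$ to the NE values of the stage games $r(s,\cdot)+\gamma\mathcal PV(s,\cdot)$, when these are unique. For a game in $\mathcal G(\beta)$, it preserves the convex set $\mathcal V_\beta=\{V:\max_s|V(s)|_\circ\le\beta\}$, by Lemma A.1.

The second lemma turns a small increase in the discount into an exponential increase in sensitivity.

**Lemma 2 (Unrolling).** *Suppose every stage game with $|Q|_\circ<\beta_*$ has a unique NE, analytic in $Q$. Let $\mathcal M\in\mathcal G(\beta)$ have discount $\gamma>0$, and let $\gamma_1\in(\gamma,1)$ satisfy*
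$$\beta':=\beta\,\frac{1+\gamma_1-2\gamma}{1-\gamma_1}<\beta_*.$$
*For every $V^0\in\mathcal V_\beta$ and $L\ge1$, there is a device with discount $\gamma_1$ and coupling at most $\beta'$ such that*
$$|\phi'(0)|\ge N^{-1}(\gamma_1/\gamma)^L\,\|D\mathcal T^L(V^0)\|_\infty.$$
*Its NE is unique and its response is analytic for $|u|<(1-\gamma_1)(\beta_*-\beta')$.*

**Theorem 1 (Uniqueness implies stability).** *Let $0\le\beta<\beta_c$, let $\mathcal M\in\mathcal G(\beta)$ have NE $\pi$ with values $V$, and put $\omega=(1-\gamma)(\beta_c-\beta)/6$.*

*(a) If $\mathcal M'\in\mathcal G(\beta)$ differs from $\mathcal M$ only in its reward $r'$, then its NE satisfies*
$$\max\Big\{\|V-V'\|_\infty,\ \max_{i,s}\|\pi_i(\cdot|s)-\pi_i'(\cdot|s)\|_1\Big\}\le4N\omega^{-6}\|r-r'\|_\infty.$$

*(b) At the NE, $J$ is invertible and $\|J^{-1}\|_\infty\le12N\omega^{-7}(1+\|r\|_\infty)$.*

*(c) For every $V^0\in\mathcal V_\beta$ and $L\ge1$,*
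$$\|\mathcal T^LV^0-V\|_\infty\le64N\omega^{-5}(1-\omega/4)^L\|V^0-V\|_\infty.$$

**Remark 2.** If a game were too sensitive, feeding its output weakly back into its input would create a second equilibrium. The argument parallels the converse of the small-gain theorem in robust control (Zhou et al., 1996). It uses uniqueness throughout a class, which is stronger than uniqueness in one game.

### 3.2 Convergence Results of CORAL

**Theorem 2.** *Suppose Assumptions 1–3 hold. Let $\epsilon,p\in(0,1)$ and $\Delta_F\ge\max\{1,F(x_0)-\inf F\}$. There is $\kappa$, bounded by a universal polynomial in*
$$n,\ R,\ C_r,\ L_r,\ C_f,\ L_f,\ \sigma_f,\ (1-\gamma)^{-1},\ (\beta_c-\beta)^{-1},$$
*such that Algorithm 1 with the parameters (9) satisfies, with probability at least $1-p$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(x_t)\|^2\le\epsilon.$$
*It uses $T=\mathcal O(\kappa^9\Delta_F/\epsilon)$ outer iterations and $\tilde{\mathcal O}(\mathrm{poly}(\kappa)\Delta_F\epsilon^{-2})$ queries.*

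**Remark 3.** The bound depends on the sum of the action-set sizes, not their product. It does not depend on the smallest reference probability.

### 3.3 Hardness above the Threshold

**Theorem 3 (Non-uniqueness implies hardness).** *For every $\beta>\beta_c$, there are constants $\epsilon_0>0$ and rational $\gamma\in(0,1)$ such that finding an $\epsilon_0$-NE of a game in $\mathcal G(\beta)$ with discount $\gamma$ is PPAD-hard. This holds with rewards and action-set sizes bounded by constants. If $\beta>\beta_+$, any rational $\gamma\in(0,1)$ may be prescribed.*

**Remark 4.** Theorem 3 concerns feasibility in (1), but asking the designer only for $x$ does not help. Take a hard game that does not depend on $x$, and let $f(x,\pi)=(1+\|x-\pi\|^2)^{1/2}$. If $\|\nabla_xf(x,\pi^*)\|^2\le\epsilon\le1/2$ for some NE $\pi^*$, then $\|x-\pi^*\|^2\le2\epsilon$. In the hard games, values are continuous in the policy, uniformly in the number of states. For a small constant $\epsilon$, projecting $x$ onto the policy set therefore gives an $\epsilon_0$-NE.

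**Corollary 1.** *Suppose $\mathrm{PPAD}\not\subseteq\mathrm{FP}$ and $\beta\ne\beta_c$. Then all games in $\mathcal G(\beta)$ have a unique NE if and only if an $\epsilon$-NE can be computed throughout $\mathcal G(\beta)$ in time polynomial in the input length, $\|r\|_\infty$, $(1-\gamma)^{-1}$ and $\epsilon^{-1}$.*

## 4 Concluding Remarks

In both families, and away from the single critical value, the bilevel problem is tractable throughout a class exactly when its lower level has a unique solution throughout that class, assuming PPAD is hard.

We do not determine the exact value of $\beta_c$ or the complexity at $\beta_c$. The hardness is worst-case, so structured games above the threshold may still be tractable. The algorithm is tabular and has not been tested numerically, and we have not optimized its dependence on $\kappa$ or $\epsilon$.

## A Preliminaries

### A.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and their induced operator norms. The vectors $e_i$ are the standard basis of $\mathbb R^N$, and $\mathcal P^\pi$ is the state transition matrix under $\pi$. Let $\theta_i^\pi=\mathbb E_{\pi_{-i}}[r_i+\gamma\mathcal PV_i^\pi]$. The *logit response* to $\pi$ is $\Lambda_i^\pi\propto\mu_i\exp(\theta_i^\pi)$.

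### A.2 Mathematical Preliminaries

**Lemma A.1.**

*(i) A policy is an NE if and only if $\pi=\Lambda^\pi$. NEs exist and correspond bijectively to zeros of $\Phi$. Every $\epsilon$-NE satisfies $\|\pi_i(\cdot|s)-\Lambda_i^\pi(\cdot|s)\|_1\le\sqrt{2\epsilon}$.*

*(ii) An NE value $v$ of a stage game satisfies $|v|_\circ\le|Q|_\circ$. At an NE of $\mathcal M$, both $|V(s)|_\circ$ and $|Q(s,a)|_\circ$ are at most $\beta(\mathcal M)$. Both $\|y\|_\infty$ and $\|Q\|_\infty$ are at most $3\|r\|_\infty/(1-\gamma)$.*

*(iii) Adding one vector to all rewards does not change $\Lambda^\pi$. In a stage game, neither does adding a function of $a_{-j}$ to $Q_j$.*

*Proof.* (i) With $\pi_{-i}$ fixed, player $i$ faces a KL-regularized MDP. In family Z, the opponent's divergence acts as a state reward. The condition $\pi_i=\Lambda_i^\pi$ is the soft Bellman optimality equation (Geist et al., 2019), and Brouwer's theorem gives existence. The equations $\Phi=0$ say exactly that $V=V^\pi$ and $\theta=\theta^\pi$. Switching to $\Lambda_i^\pi$ at the single state $s$ raises $V_i(s)$ by at least the one-step advantage $\mathrm{KL}(\pi_i(\cdot|s)\|\Lambda_i^\pi(\cdot|s))$. Pinsker's inequality gives the last claim.

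(ii) In family Z, $v_1+v_2=\mathbb E_\pi(Q_1+Q_2)$. In G$_N$, $v_i=\log\mathbb E_{\mu_i}e^{\theta_i}$. This proves the stage bound, and applying it at every state gives the bounds by $\beta(\mathcal M)$. It also proves the last claim in G$_N$. In Z, each player secures $-\|r\|_\infty/(1-\gamma)$ by playing $\mu_i$, while $V_1+V_2\le2\|r\|_\infty/(1-\gamma)$.

(iii) Both changes shift each vector $\theta_i^\pi(s,\cdot)$ by a constant. ∎

We use three published results.

**Hadamard's theorem** (see Gordon, 1972). A proper $C^1$ map from $\mathbb R^k$ to itself with everywhere invertible derivative is a diffeomorphism.

**Geometric median of means** (Minsker, 2015). From $B\ge C\log(2/p)$ independent copies of a random vector with variance $\sigma^2$, this estimator has error at most $C\sigma\sqrt{\log(2/p)/B}$ with probability $1-p$. Here $C$ is universal. The estimate lies in the convex hull of the samples.

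**Pure-Circuit** (Deligkas et al., 2022, Theorem 2.1). Consider a circuit, possibly cyclic, in which every node is the output of exactly one gate. It is PPAD-hard to label the nodes by $\{0,1,\bot\}$ so that the following rules hold.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

## B Proofs in Section 2

### B.1 Proposition 1: Upper Bound

Use stage games with actions $\pm1$ and uniform references. In family Z, take $Q_1=Q_2=\beta a_1a_2/2$. Symmetric NEs correspond to mean actions satisfying $\bar a=\tanh(\beta\bar a/2)$.

In G$_N$, take $Q_i=\beta a_i\operatorname{sign}(\sum_{j\ne i}a_j)$. The equation becomes
$$\bar a=\tanh\Big(\beta\,\mathbb E_{\bar a}\operatorname{sign}\sum_{j\ne i}a_j\Big).$$
In both cases the right side is odd, is less than $1$, and has slope $\beta/\beta_+$ at zero. For $\beta>\beta_+$, there is a positive solution as well as the zero solution.

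### B.2 Proposition 1: Lower Bound

Let $\mathcal M\in\mathcal G(\beta)$ with $\beta<\beta_-$, and fix an NE. We first show that $J$ is invertible there. Expectations are over $a\sim\pi(\cdot|s)$.

**Total variance.** Put $W=Q_1+Q_2$ in family Z and $W=Q$ in G$_N$. Let $\nu^2(s)=\mathbb E\|W-\mathbb EW\|^2$. We claim that
$$\|(I-\gamma\mathcal P^\pi)^{-1}\nu^2\|_\infty<1.\tag{4}$$

In Z, the sum $U=V_1+V_2$ equals $\mathbb EW$. Convexity of the square gives $W^2\le(1-\gamma)\beta^2+\gamma\mathcal PU^2$. Hence $\nu^2\le(1-\gamma)\beta^2-(I-\gamma\mathcal P^\pi)U^2$, and the left side of (4) is at most $\beta^2<1$.

In G$_N$, we have $|\theta_i-\mathbb E\theta_i|\le2\beta<1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathrm{KL}_i=\log\mathbb Ee^{-(\theta_i-\mathbb E\theta_i)}\le\operatorname{Var}\theta_i\le\operatorname{Var}Q_i.$$
Thus $(\mathbb EQ_i)^2=(V_i+\mathrm{KL}_i)^2\ge V_i^2-2\beta\operatorname{Var}Q_i$. The same convexity argument gives
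$$(1-2\beta)\operatorname{Var}Q_i\le(1-\gamma)\beta^2-(I-\gamma\mathcal P^\pi)V_i^2.$$
The left side of (4) is therefore at most $N\beta^2/(1-2\beta)$, which is less than $1$ for $\beta<\beta_-$. This proves (4). In particular, $\nu(s)<1$.

**Linearization.** Suppose $J(\dot\theta,\dot V)=0$. Fix a state and put
$$\dot Q=\gamma\mathcal P\dot V,\qquad\delta_i=\dot\theta_i-\mathbb E\dot\theta_i,\qquad\delta_{-i}=\sum_{j\ne i}\delta_j.$$
The derivative of $\pi_j$ is $\pi_j\delta_j$, and that of $\mathrm{KL}_j$ is $\mathbb E[\delta_j\theta_j]=\mathbb E[\delta_jQ_j]$. Consequently,
$$\dot\theta_i=\mathbb E[\dot Q_i+\delta_{-i}Q_i\mid a_i],\qquad \dot V=\mathbb E\dot Q+b,\tag{5}$$
where $b_i=\mathbb E[\delta_{-i}W]$ in Z and $b_i=\mathbb E[\delta_{-i}W_i]$ in G$_N$.

Let $\mathcal H_1$ be the span of centered functions of one player's action. Let $\mathcal H_2$ be the span of products of two such functions for distinct players. By independence, these spaces are orthogonal to each other and to the constants. Let $\nu_1,\nu_2$ be the $L^2$ norms of the coordinatewise projections of $W$ onto them. Then $\nu_1^2+\nu_2^2\le\nu^2$.

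Put $d^2=\sum_i\mathbb E\delta_i^2$ and $\sigma^2=\mathbb E\|\dot Q-\mathbb E\dot Q\|^2$. We have $\delta_{-i}\in\mathcal H_1$ with norm at most $d$, and $\delta_i\delta_{-i}\in\mathcal H_2$ with norm at most $d\|\delta_i\|_{L^2}$. Cauchy–Schwarz gives
$$\|b\|\le\nu_1d,\qquad\sum_i\mathbb E[\delta_i\delta_{-i}Q_i]\le\nu_2d^2.$$
In family Z, the second bound uses that the sum equals $\mathbb E[\delta_1\delta_2W]$.

Multiply the first equation of (5) by $\delta_i$, take expectations, and sum over $i$. This gives $d^2\le d\sigma+\nu_2d^2$, so
$$(1-\nu_2)d\le\sigma,\qquad(1-\nu_2)^2\|b\|^2\le(\nu^2-\nu_2^2)\sigma^2.\tag{6}$$
The identity
$$\nu^2(1-\nu_2)^2-(1-\nu^2)(\nu^2-\nu_2^2)=(\nu^2-\nu_2)^2$$
now yields $(1-\nu^2)\|b\|^2\le\nu^2\sigma^2$. Equivalently, $\|b\|^2\le\nu^2(\sigma^2+\|b\|^2)$.

**Energy estimate.** By (5), the last bound, and Jensen's inequality,
$$\begin{aligned}\|\dot V\|^2&=\mathbb E\|\dot Q\|^2-(\sigma^2+\|b\|^2)+2\langle\dot V,b\rangle\\ &\le\gamma\mathcal P^\pi\|\dot V\|^2+\nu^2\|\dot V\|^2.\end{aligned}$$
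This holds at every state. Apply $(I-\gamma\mathcal P^\pi)^{-1}$ and take the maximum over states. Then (4) forces $\dot V=0$. Next, (6) gives $d=0$, and (5) gives $\dot\theta=0$. So $J$ is invertible.

**Counting equilibria.** For $\alpha\in[0,1]$, the game with reward $\alpha r$ and discount $\alpha\gamma$ lies in $\mathcal G(\beta)$. Its zeros of $\Phi$ are nonsingular and bounded uniformly in $\alpha$. By compactness and the implicit function theorem, their number is locally constant in $\alpha$. At $\alpha=0$, the only zero is $y=0$. ∎

## C Proofs in Section 3

### C.1 Proof of Lemma 1

**Copies.** Add to $\mathcal M$ an isolated absorbing state $o$ where nobody moves, $r=0$ and $w=0$. For each $k\le m$, take a copy of this game, with states $s^k$, and two new states $z_k^\pm$.

From $(s^k,a)$, play follows $\mathcal P$ inside the copy with probability $\gamma/\gamma'$. It jumps to $z_k^\pm$ with probability $\ell(1\pm w(s,a))/(2\gamma')$. Define
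$$Y_k(\pi)=V_j^\pi(s_*^k)-V_j^\pi(o^k).$$

**Relays.** A *relay* from one player to a different player $j'$ is a pair of states, labeled $\pm$, with identical references and transitions. Only the first player moves, choosing $a\in\{\pm1\}$. The rewards at the two states are $\pm\eta a\,e_{j'}$.

The mover has the same logit response at both states. If the mean action is $\bar a$ at both, their value vectors differ by exactly $2\eta\bar a\,e_{j'}$, since all other terms cancel.

The *reading relay* of copy $k$ has mover $j$ and reference proportional to $e^{b_ka}$. For each $l$, with probability $2|c_{kl}|/\gamma'$, it leads to $s_*^l$ if $a=\operatorname{sign}c_{kl}$ and to $o^l$ otherwise. The remaining probability goes to $o^k$. The two action values differ by $2\sum_lc_{kl}Y_l(\pi)$, so the logit response has mean $\tanh t_k(\pi)$.

If $i\ne j$, let $z_k^\pm$ be the reading relay, from $j$ to $i$. If $i=j$, let the reading relay be an extra pair $\tilde z_k^\pm$, from $j$ to some $j'\ne j$. In that case $z_k^\pm$ is a relay from $j'$ to $i$, with uniform reference, in which action $a$ leads to $\tilde z_k^a$. This defines $\mathcal W$, and the bounds on its size and coupling follow.

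**The game inside a copy.** For any $\pi$, let $\bar U_k$ and $U_k$ be the half-sum and half-difference of $V^\pi(z_k^+)$ and $V^\pi(z_k^-)$. The Bellman equations in copy $k$ are those of $\mathcal M$, with discount $\gamma$ and reward
$$r+\ell wU_k+\ell\bar U_k.\tag{7}$$
The last term changes neither the logit responses nor $Y_k$.

**Part (i).** Given a solution $t$, play the NE of $\mathcal M_{\chi(t_k)}$ in copy $k$. Play mean action $\tanh t_k$ at its reading relay, and $\tanh(\gamma'\eta\tanh t_k)$ at its second relay if there is one. Then $\ell U_k=\chi(t_k)e_i$. By (7), the copies play logit responses and $Y_k=\psi(t_k)$. Hence $t(\pi)=t$, and the relays also play logit responses.

**Part (ii).** Below, $o(1)$ tends to zero with $\epsilon$, uniformly in $m,b,c$. Rewards, divergences and values are uniformly bounded, since $\|b\|_\infty\le b_{\max}$. By Lemma A.1(i), both policies in a relay are within $o(1)$ of their common logit response. Thus $\ell U_k=\chi(t_k(\pi))e_i+o(1)$.

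By (7), the restriction of $\pi$ to copy $k$ is within $o(1)$ of its logit response in $\mathcal M_u$, where $u=\chi(t_k(\pi))$. The pairs $(u,\pi|_{\text{copy}})$ range over a fixed compact set. Any limit as $\epsilon\to0$ consists of some $u$ and the unique NE of $\mathcal M_u$. The same argument shows that $\phi$ is continuous. Therefore $Y_k=\psi(t_k(\pi))+o(1)$. ∎

### C.2 Proof of Lemma 2

Let $V^k=\mathcal T^kV^0\in\mathcal V_\beta$. Use states $(s,k)$ for $0\le k\le L$ and discount $\gamma_1$.

- State $(s,0)$ is absorbing, has no moves, and pays $(1-\gamma_1)V^0(s)$.
- State $(s,k)$ with $k\ge1$ has the actions and references of $s$. It pays $r-(\gamma_1-\gamma)\mathcal PV^{k-1}$ and moves to layer $k-1$ according to $\mathcal P$.

The coupling is at most $\beta'$. Let $w$ be supported on layer $0$. For the stated range of $u$, the coupling stays below $\beta_*$. Lemma A.1(ii) and induction over the layers show that the NE is unique and analytic in $u$.

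At $u=0$, layer $k$ has stage games $r+\gamma\mathcal PV^{k-1}$ and values $V^k$. The derivative of its values with respect to those of layer $k-1$ is $(\gamma_1/\gamma)D\mathcal T(V^{k-1})$. The derivative of the top values with respect to the bottom rewards is thus
$$(1-\gamma_1)^{-1}(\gamma_1/\gamma)^LD\mathcal T^L(V^0).$$
Choose $(j,s_*)$ as a row of largest $\ell_1$ norm. Choose a player $i$ whose columns carry at least a $1/N$ share of that norm, and let $w$ be the signs of those entries. ∎

### C.3 Proof of Theorem 1

Put $\Delta=(\beta_c-\beta)/3$, $\beta_1=\beta+\Delta$ and $\beta_2=\beta+2\Delta$. Since $\beta_c\le2$, we have $\omega=(1-\gamma)\Delta/2\le(1-\gamma)/3$.

**Feedback.** We claim that every device with discount $\gamma$ and coupling at most $\beta_1$ satisfies
$$\limsup_{u\to0}\frac{|\phi(u)-\phi(0)|}{|u|}\le2\omega^{-5}.\tag{8}$$
Apply Lemma 1 with $m=1$, $\ell=(1-\gamma)\Delta/\beta_2$ and $\eta=(1-\gamma)\beta_1$. Both $\mathcal W$ and the games $\mathcal M_u$ with $|u|\le\ell\eta$ lie in $\mathcal G(\beta_2)$, so their NEs are unique.

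Suppose $|\psi(t)-\psi(0)|\ge2|t|/\gamma'$ for some $t\ne0$. Take $c=t/(\psi(t)-\psi(0))$ and $b=-c\psi(0)$. Then $|c|\le\gamma'/2$, and both $0$ and $t$ solve the network equation. Lemma 1(i) gives two NEs of $\mathcal W$, a contradiction.

The left side of (8) is therefore at most $2/(\gamma'\chi'(0))$. Since $\ell,\eta,\gamma'\ge\omega$, the claim follows.

**Part (a).** Apply (8) at every point of a segment of rewards. This shows that, within $\mathcal G(\beta_1)$, NE values are $2\omega^{-5}$-Lipschitz in any one player's reward.

First let $r'$ be any reward with $\|r'-r\|_\infty\le\omega/2$, not necessarily in $\mathcal G(\beta)$. Changing one player at a time gives
$$\|V-V'\|_\infty\le2N\omega^{-5}\|r-r'\|_\infty.$$

To control policies, add an unreachable duplicate $\tilde s$ of a state $s$, with extra reward $\omega q(a_{-i})e_i$, where $|q|\le1$. All intermediate games still lie in $\mathcal G(\beta_1)$. By Lemma A.1(iii) and uniqueness, the NE plays identically at $s$ and $\tilde s$, and
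$$V_i(\tilde s)-V_i(s)=\omega\,\mathbb E_{\pi_{-i}}q.$$
Apply the value bound and maximize over $q$ to get
$$\|\pi_{-i}(\cdot|s)-\pi'_{-i}(\cdot|s)\|_1\le4N\omega^{-6}\|r-r'\|_\infty.$$
Each player's policy is a marginal of some $\pi_{-i}$. Subdividing a segment in $\mathcal G(\beta)$ now proves (a).

**Part (b).** For $\|r'-r\|_\infty\le\omega/2$, the preceding bounds, (2) and Lemma A.1(ii) show that the zero of $\Phi$ moves by at most $M\|r-r'\|_\infty$, where
$$M=4N\omega^{-6}\Big(2+\frac{3\|r\|_\infty}{1-\gamma}\Big).$$

We absorb the residual into the reward, in the spirit of Kohlberg and Mertens (1986). Given $y=(\theta,V)$ near the zero $y^*$, put $c_i(s)=\Phi_i^V(s)-\mathbb E_{\pi_i}\Phi_i^\theta(s,\cdot)$. Add $\Phi_i^\theta(s,a_i)+c_i(s)$ to $r_i(s,a)$. This changes the reward by at most $3\|\Phi(y)\|_\infty$ and makes $(\theta+c,V)$ an exact zero. Hence
$$\|y-y^*\|_\infty\le(3M+2)\|\Phi(y)\|_\infty.$$
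Letting $y\to y^*$ along each direction gives $\|J^{-1}\|_\infty\le3M+2\le12N\omega^{-7}(1+\|r\|_\infty)$.

**Part (c).** The case $\gamma=0$ is immediate. By (b) and the analytic implicit function theorem, the hypothesis of Lemma 2 holds with $\beta_*=\beta_c$. Take $\gamma_1=\gamma+\omega/4$. Then
$$\beta'=\beta\,\frac{1+\Delta/8}{1-\Delta/8}\le\beta_1,\qquad1-\gamma_1\ge\frac{1-\gamma}2.$$
Apply (8), at discount $\gamma_1$, to the device of Lemma 2. For every $V^0\in\mathcal V_\beta$,
$$\|D\mathcal T^L(V^0)\|_\infty\le64N\omega^{-5}(\gamma/\gamma_1)^L\le64N\omega^{-5}(1-\omega/4)^L.$$
Integrate along the segment from the fixed point $V$ to $V^0$. ∎

### C.4 Proof of Theorem 2

**Constants.** Consider the rewards $\alpha r_x$ with $\alpha\in[0,1]$, on the region $\|y\|_\infty\le3R/(1-\gamma)+1$. Choose $\kappa\ge\max\{2,n\}$ to bound:

- the Euclidean or Frobenius norms of the one-sample estimates of $\Phi,J,J_x$;
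- $\|\partial_\alpha\Phi\|$, $\|g\|$, and the standard deviation of the estimate of $g$;
- the Lipschitz constants of $J,J_x,g$ in $(x,y)$;
- $\|J^{-1}\|$ at all equilibria.

Theorem 1(b) bounds the last item polynomially. For the other items, note that the score function and the first two derivatives of softmax are bounded independently of $\mu$. Also
$$\mathrm{KL}_i=\langle\pi_i,\theta_i\rangle-\log\mathbb E_{\mu_i}e^{\theta_i}\in[0,2\|\theta\|_\infty].$$
The product rule and Assumptions 1–3 then give polynomial bounds. By implicit differentiation, the zero $y^*$ is $\kappa^2$-Lipschitz in $x$ and in $\alpha$. By (3), $\|\nabla F\|\le\kappa+\kappa^3$, and $\nabla F$ is $\mathcal O(\kappa^7)$-Lipschitz.

For a small universal constant $c_0$ and a large one $C_0$, set
$$\begin{gathered}\zeta=c_0\sqrt\epsilon\,\kappa^{-9},\qquad\eta_x=c_0\kappa^{-9},\qquad K_0=\lceil8\kappa^6\rceil,\qquad K=\lceil4\kappa^4\log(1/\zeta)\rceil,\\ T=\Big\lceil\frac{4\Delta_F}{\eta_x\epsilon}\Big\rceil,\qquad B=\Big\lceil\frac{C_0\kappa^2}{\zeta^2}\log\frac{(K_0+T)K}{p}\Big\rceil.\end{gathered}\tag{9}$$
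By a union bound, with probability $1-p$ every estimate formed inside the region has error at most $\zeta$. We work on this event. The next step shows inductively that the iterates stay in the region.

**Tracking.** Let $e=y-y^*$ satisfy $\|e\|\le\rho:=\kappa^{-4}/4$, and let $J_*$ be the Jacobian at $y^*$. Then
$$\|\hat\Phi-J_*e\|\le\zeta+\kappa\|e\|^2,\qquad\|\hat J-J_*\|\le\zeta+\kappa\|e\|.$$
It follows that $\|\hat J^\top\hat\Phi-J_*^\top J_*e\|\le2\kappa^2\|e\|^2+2\kappa\zeta$. The singular values of $J_*$ lie in $[\kappa^{-1},\kappa]$, so one update gives
$$\|e^+\|\le(1-\kappa^{-4})\|e\|+2\|e\|^2+\zeta\le(1-\kappa^{-4}/2)\|e\|+\zeta.\tag{10}$$
Thus Track stays within distance $\rho$ and ends with $\|e\|\le3\kappa^4\zeta\le\rho/2$. Each continuation step moves $y^*$ by at most $\kappa^2/K_0\le\rho/2$. Hence the continuation succeeds.

**Hypergradient.** After tracking, $\hat J,\hat J_x,\hat g$ are within $4\kappa^5\zeta$ of their equilibrium values. The singular values of $\hat J$ therefore lie in $[(2\kappa)^{-1},\kappa]$. The iteration for $v$ contracts toward $\hat J^{-\top}\hat g_y$ by the factor $1-\kappa^{-4}/4$, and ends within $4\kappa^2\zeta$ of it.

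Using $\hat J^{-1}-J_*^{-1}=\hat J^{-1}(J_*-\hat J)J_*^{-1}$, we get $\|v-J_*^{-\top}g_y\|=\mathcal O(\kappa^8\zeta)$. So the direction $d_t=\hat g_x-\hat J_x^\top v$ satisfies
$$\|d_t-\nabla F(x_t)\|=\mathcal O(\kappa^9\zeta)\le\sqrt\epsilon/2,\qquad\|d_t\|\le2\kappa^3.$$
The outer step moves $y^*$ by at most $2\eta_x\kappa^5\le\rho/2$, which closes the induction.

**Descent.** Smoothness of $F$ gives
$$F(x_{t+1})\le F(x_t)-\frac{\eta_x}2\|\nabla F(x_t)\|^2+\frac{\eta_x}2\|d_t-\nabla F(x_t)\|^2.$$
Summing bounds the average squared gradient by $2\Delta_F/(\eta_xT)+\epsilon/4\le\epsilon$. The number of queries is at most $(n+1)(K_0+T)(K+1)B$. ∎

### C.5 Proof of Theorem 3

A game with several equilibria cannot be used directly as a gate, because we cannot choose which equilibrium is played. We first extract devices that have a unique equilibrium and arbitrarily large sensitivity.

**Lemma C.1 (Amplifiers).** *Let $\beta_1>\beta_c$. There are $\gamma\in[0,1)$ and $u_0>0$ with the following property. For every $M$, some device with discount $\gamma$ and coupling at most $\beta_1$ has a unique NE and analytic response for $|u|\le u_0$, and satisfies $|\phi'(0)|\ge M$. If $\beta_1>\beta_+$, any $\gamma\in[0,1)$ may be prescribed.*

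*Proof.* For a tensor $Q$, let $\bar Q(\pi)$ have coordinates $\mathbb E_{\pi_{-i}}Q_i(a_i,\cdot)$. Let $\pi(z)$ be the playerwise softmax, and put
$$\Psi_Q(z)=z-\bar Q(\pi(z)).$$
Stage NEs with reference $\mu$ correspond to solutions of $\Psi_Q(z)=\log\mu$. Call $Q$ *regular* if $D\Psi_Q$ is everywhere invertible. The map $\Psi_Q$ is proper, since it differs from the identity by a bounded map. For regular $Q$, Hadamard's theorem makes it a diffeomorphism, and its inverse is analytic.

Fix $\beta_*\in(\beta_c,\beta_1)$, taking $\beta_*>\beta_+$ if $\beta_1>\beta_+$.

*Case 1: some $Q$ with $|Q|_\circ\le\beta_*$ is not regular.* By Appendix B.1, this case occurs whenever $\beta_*>\beta_+$.

Write $D\Psi_{\alpha Q}(z)=I-\alpha A(z)$, where $A=D\bar Q\,D\pi$ is bounded. Let $\alpha_c\in(0,1]$ be the infimum of the $\alpha>0$ for which $\alpha Q$ is not regular. Choose $0<\alpha<\alpha_c\le\alpha'$ arbitrarily close together, and $z$ such that $I-\alpha'A(z)$ is singular.

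Then $\alpha Q$ is regular, and $Z=(I-\alpha A(z))^{-1}$ has the arbitrarily large eigenvalue $\alpha'/(\alpha'-\alpha)$. Since $Z=I+\alpha D\bar Q\,(D\pi\,Z)$ and $D\bar Q$ is bounded, $D\pi\,Z$ has an arbitrarily large entry. Let its row be $(i',a')$ and its column $(i,a'')$.

Shift each player's block of $z$ by a constant so that $\mu=\exp\Psi_{\alpha Q}(z)$ is normalized. With this reference, the stage game $\alpha Q+u\mathbf 1[a_i=a'']e_i$ has a unique NE for every real $u$. This NE is analytic in $u$, and the large entry is the derivative of $\pi_{i'}(a')$ at $u=0$.

Pick $j\ne i'$. Take two states with reference $\mu$, carrying the tensors
$$\alpha Q\qquad\text{and}\qquad\alpha Q+(\beta_1-\beta_*)\mathbf 1[a_{i'}=a']e_j.$$
To realize a tensor at any discount $\gamma$, let each joint action pay $1-\gamma$ times its entry and lead to an absorbing state, without moves, that pays the same amount forever. Set $w=\mathbf 1[a_i=a'']$ at the two states and $w=0$ elsewhere.

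The two states have the same NE. Their values for player $j$ differ by $(\beta_1-\beta_*)\pi_{i'}(a')$. One of them therefore serves as $s_*$, with $u_0=1$.

*Case 2: every $Q$ with $|Q|_\circ\le\beta_*$ is regular.* Then the hypothesis of Lemma 2 holds. Choose $\beta_0\in(\beta_c,\beta_*)$ and a game in $\mathcal G(\beta_0)$ with two NEs. Call its discount $\gamma_0$.

Stage NEs are unique, so the two value vectors are distinct fixed points of $\mathcal T$, and $\gamma_0>0$. By the mean value inequality, for every $L$ some $V^0$ on the segment between them has $\|D\mathcal T^L(V^0)\|_\infty\ge1$.

Fix $\gamma>\gamma_0$ close enough to $\gamma_0$ that $\beta'<\beta_*$ in Lemma 2, and put $u_0=(1-\gamma)(\beta_*-\beta')/2$. Neither choice depends on $L$. The resulting devices satisfy $|\phi'(0)|\ge(\gamma/\gamma_0)^L/N$, which tends to infinity. ∎

We now prove the theorem.

**Choice of device.** Fix $\beta_1\in(\beta_c,\beta)$ and take $\gamma,u_0$ from Lemma C.1. Put $\eta=\min\{(1-\gamma)\beta_1,u_0\}$. Choose $\ell>0$ small, so that $\gamma'=\gamma+\ell$ is rational and $(1-\gamma)\beta_1<(1-\gamma')\beta$. The hard games will have discount $\gamma'$. If $\beta>\beta_+$, we can take $\beta_1>\beta_+$, prescribe $\gamma'$, and choose $\gamma$ just below it.

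With these parameters fixed, choose a device for which $|\psi'(0)|>2/\gamma'$. Every game built from it by Lemma 1 has coupling below $\beta$.

**A threshold function.** The function $\psi=\phi\circ\chi$ is bounded and analytic on $\mathbb R$, and $\psi'$ vanishes at infinity. Let $t_0$ maximize $|\psi'|$, and define
$$G(u)=\frac{\psi(t_0+u)-\psi(t_0-u)}{2\psi'(t_0)}.$$
Then $G$ is odd, bounded and analytic, with $|G'|\le1=G'(0)$. It is not the identity. So for some $\rho>0$, the derivative $G'$ is positive and strictly decreasing on $[0,\rho]$. Together with $|G'|\le1$ and boundedness, this gives
$$q:=\sup_{|u|\ge\rho}\frac{|G(u)|}{|u|}<1.$$

Choose $1<\lambda<\min\{1/q,\ \gamma'|\psi'(t_0)|/2\}$ and let $H=\lambda G$. On $[0,\rho]$, the function $H$ is increasing and strictly concave, with $H'(0)>1$ and $H(\rho)<\rho$. It thus has a fixed point $u_*\in(0,\rho)$ that attracts all of $(0,\rho]$.

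The function $H$ is bounded, and $|H(u)|\le\lambda q|u|$ for $|u|\ge\rho$. Hence every orbit enters $[-\rho,\rho]$ within a uniformly bounded number of steps. For a large constant $L$, the odd function $\Sigma(z)=H^{\circ L}(u_*z/4)/u_*$ therefore satisfies
$$|\Sigma|\le\tfrac{17}{16}\ \text{ on }\mathbb R,\qquad\Sigma\ge\tfrac78\ \text{ on }[\tfrac14,4].\tag{11}$$

**The network.** Given a Pure-Circuit instance, assign to each node $v$ an affine form $\Gamma_v$ in variables $X$.

- For the output of a NOR gate with inputs $v',v''$, use $-(X_{v'}+X_{v''}+1)$.
- For the two outputs of a PURIFY gate with input $v'$, use $X_{v'}+\frac12$ and $X_{v'}-\frac12$.

Apply Lemma 1 with copies indexed by $(v,k,\pm)$ for $1\le k\le L$. Define
$$Z_{v,k}=\frac{\lambda(Y_{v,k,+}-Y_{v,k,-})}{2\psi'(t_0)},\qquad X_v=Z_{v,L}/u_*.$$
Choose $b$ and $c$ so that the relation $t=b+cY$ reads
$$t_{v,1,\pm}=t_0\pm u_*\Gamma_v(X)/4,\qquad t_{v,k+1,\pm}=t_0\pm Z_{v,k}.$$
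Each row of $c$ has absolute sum at most $\lambda/|\psi'(t_0)|<\gamma'/2$. The entries of $b$ come from a fixed finite list.

Since $H$ is Lipschitz and $L$ is constant, Lemma 1(ii) gives a constant $\epsilon>0$ such that every $\epsilon$-NE satisfies $|X_v-\Sigma(\Gamma_v(X))|\le1/32$ for all $v$. Policy evaluation approximates $X$ to any constant accuracy in polynomial time. We may thus take $X$ to be a computed vector with
$$|X_v-\Sigma(\Gamma_v(X))|\le1/16.\tag{12}$$

**Decoding.** Label $v$ by $1$ if $X_v\ge3/4$, by $0$ if $X_v\le-3/4$, and by $\bot$ otherwise. By (11) and (12), $|X_v|\le9/8$, so $|\Gamma_v|\le4$. Hence $\Gamma_v\ge1/4$ forces label $1$, and $\Gamma_v\le-1/4$ forces label $0$.

For a NOR gate, two inputs labeled $0$ give $\Gamma_v\ge1/2$, and one input labeled $1$ gives $\Gamma_v\le-5/8$. For a PURIFY gate, at least one of the two forms has absolute value at least $1/2$. If its input is labeled $0$ or $1$, both forms have the sign of that input's variable and absolute value at least $1/4$. All gates are satisfied.

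**Encoding.** The game has size linear in the circuit. Its rewards, reference distributions and lists of transition probabilities come from finite sets that do not depend on the circuit. Replace them once and for all by nearby rational ones. This keeps the coupling below $\beta$ and changes every policy's values by an arbitrarily small amount, uniformly in the circuit. An $(\epsilon/2)$-NE of the rounded game is then an $\epsilon$-NE of the original. ∎

### C.6 Proof of Corollary 1

If $\beta>\beta_c$, uniqueness fails by definition, and Theorem 3 rules out a polynomial algorithm.

If $\beta<\beta_c$, uniqueness holds by definition. Run the continuation phase of Algorithm 1, evaluating $\Phi$ and $J$ from the input to accuracy $\zeta$. Rounding the iterates only changes the constant in the additive term of (10). After polynomially many steps, $\|\Phi(y)\|=\mathcal O(\kappa^5\zeta)$. By the proof of Theorem 1(b), the resulting policy is an exact NE after a reward change of at most $3\|\Phi(y)\|_\infty$. It is therefore a $6\|\Phi(y)\|_\infty/(1-\gamma)$-NE of the input game, and an inverse-polynomial $\zeta$ suffices. ∎
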